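# The price of constraints in strategy-updating rules for aggregative games of multi-integrator systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under projected output feedback, a multi-integrator agent plays the projection of its position onto its strategy set. We ask whether this projection shrinks the class of games in which the agents reach equilibrium. To each characteristic polynomial we attach two thresholds on the cocoercivity constant of the game: $\beta_u$ without constraints, and $\beta_c$ with arbitrary convex constraints. The two are equal for all double integrators, and at every order when the poles are real. At order three, $\beta_c$ is always finite but $\beta_c/\beta_u$ is unbounded. From order four on, $\beta_c$ can be infinite while $\beta_u$ is finite. Over all orders, the supremum of $\beta_c$ subject to $\beta_u\le\rho<1$ is exactly $1/(4(1-\rho))$. Every upper bound also holds for a distributed rule with coupled equality constraints on weight-balanced digraphs.

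## I. Introduction

Aggregative games describe agents that interact through a common quantity, such as a price or a total load. When the agents also share resources, the solution concept is the generalized Nash equilibrium (GNE). Distributed continuous-time GNE seeking rules for single integrators were given in [2], [3].

Two approaches exist for multi-integrators. Bianchi and Grammatico [4] and Meng, Li and Pavel [5] apply a first-order rule to a combination of the position and its derivatives. Cai, Xiao and Wei [1] keep the higher-order dynamics and evaluate the gradient at the strategy actually played. That strategy is the projection of the position, as in the first-order rule of [6]. Their rule is the subject of this paper.

The results of [1] do not determine when the rule converges. Its Theorem 1 requires $\|\mathbf A\|^2<\underline k(2\omega-\theta^2)-2\overline k$, where $\omega\le\theta$ are the monotonicity and Lipschitz constants and $\underline k\le\overline k$ are damping gains. The right side is always negative. Its Theorem 2 treats a transfer function of relative degree above two as strictly positive real, which is impossible. We use neither theorem.

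Without constraints, the answer follows from the circle criterion. For a double integrator with damping $k$ and a $\beta$-cocoercive operator, it is the condition $\beta k^2>1$ of Attouch and Maingé [7]. With constraints, the usual method treats the projection and the gradient step as one operator, at order two [8] or three [9]. Combining [8, Corollary 9] with the averagedness constant of [10] gives $k^2>4\beta/(4\beta-1)$ for $\beta>1/2$, which covers no $k\le1$. That constant is tight for general averaged maps [11], but this does not show that a projection can destroy convergence. In discrete time, rate bounds can be preserved by projecting in a Lyapunov norm [12], which changes the rule.

We therefore ask what the constraints really cost. To our knowledge, this has not been determined. The contributions are the following.

1) Constraints cost nothing for double integrators, or for agents of any order with real poles. The common threshold is explicit (Theorems 1 and 2).

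2) With complex poles, the cost is finite but unbounded at order three. It can be infinite at every higher order (Theorems 3–5).

3) The worst constrained threshold is found exactly as a function of the unconstrained one (Theorem 6).

4) One local term in the multiplier update extends all the convergence results to heterogeneous agents with coupled constraints on weight-balanced digraphs, with no loss in the threshold (Lemma 3).

Section II defines the thresholds. Sections III and IV treat double integrators and multi-integrators. Section V constructs oscillating examples, and Section VI concludes.

*Notations:* $D=d/dt$, and $\mathrm i$ is the imaginary unit. $P_\Omega$ is the Euclidean projection onto $\Omega$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ through $\langle a,b\rangle=\operatorname{Re}\sum_j\bar a_jb_j$. A polynomial is Hurwitz if all its zeros have negative real parts. A symbol without a player index denotes the stacked vector. Differential inequalities hold almost everywhere.

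## II. Problem formulation

### A. Aggregative games

Player $i\in\{1,\dots,N\}$ has a strategy $y_i\in\Omega_i\subseteq\mathbb R^n$ and a cost $J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_i\varphi_i(y_i)$. Its dynamics are
$$x_i^{(r_i)}=u_i,\qquad y_i=P_{\Omega_i}(x_i),\qquad r_i\ge2. \tag{1}$$
The coupled constraint is $Ay=d$, with $A=[A_1,\dots,A_N]$ and $d=\sum_id_i$. Let $\Omega=\prod_i\Omega_i$, and let $\mathbf A$ be the block diagonal matrix with blocks $A_i$. The pseudo-gradient $F$ has blocks $F_i(y)=\nabla_{y_i}[J_i(y_i,\sigma(y))]$. A point $y^*$ is a variational GNE with multiplier $\mu^*$ if
$$y^*=P_\Omega\big(y^*-F(y^*)-A^T\mu^*\big),\qquad Ay^*=d. \tag{2}$$

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each cost is continuously differentiable in the player's own strategy, and (2) has a solution.

**Assumption 2.** There are $\kappa,\beta>0$ such that, for all $y,y'\in\Omega$,
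$$\langle F(y)-F(y'),y-y'\rangle\ge\max\{\kappa\|y-y'\|^2,\ \beta\|F(y)-F(y')\|^2\}.$$

**Assumption 3.** We have $F_i(y)=\Phi_i(y_i,\sigma(y))$, where $\Phi_i$ and $\varphi_i$ are $\theta$-Lipschitz. The communication digraph, with weights $a_{ij}$ and Laplacian $L$, is strongly connected and weight-balanced.

Every strongly monotone Lipschitz map satisfies Assumption 2, and this assumption makes $y^*$ unique. We write $\lambda_2>0$ for the second smallest eigenvalue of $(L+L^T)/2$.

### B. Convergence thresholds

Call a real polynomial $p(s)=1+k_1s+\dots+k_rs^r$ *admissible* if it is Hurwitz and has degree $r\ge2$. Throughout, $q=p-1$. With the exact aggregator and no coupled constraint, the rule of [1] is
$$p(D)x=y-F(y),\qquad y=P_\Omega(x). \tag{3}$$
Solving (3) for $x^{(r)}$ gives the input in (1).

**Definition 1.** The *constrained threshold* $\beta_c(p)$ is the infimum of those $\beta>0$ for which $y(t)\to y^*$ along every solution of (3), in every game without coupled constraints that satisfies Assumptions 1 and 2 with this $\beta$. Here $N\ge1$, $n$, $\kappa$ and the sets $\Omega_i$ are arbitrary, and $\inf\emptyset=\infty$. The *unconstrained threshold* $\beta_u(p)$ is defined in the same way with $\Omega_i=\mathbb R^n$.

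Clearly $\beta_u\le\beta_c$. Multiplying $F$ by a gain divides $\beta$ by that gain, so $\beta/\beta_c$ is the critical gradient gain. Both thresholds are invariant under the time scaling $p(s)\mapsto p(as)$ with $a>0$. We may thus normalize $k_r=1$, as in [1], or $k_1=1$.

The next two lemmas collect classical facts.

**Lemma 1.** Let all polynomials below be real and of degree at most $r$. In each case there is a quadratic form $W$ in $(x,\dot x,\dots,x^{(r-1)})$ for which the stated inequality holds along all $C^r$ curves $x$.

(a) If $\deg f=r$, and $f\ne0$ and $\operatorname{Re}(g/f)\ge0$ on $\operatorname{Re}s>0$, then $W\ge0$ and $\dot W\le\langle f(D)x,g(D)x\rangle$.

(b) If $f$ is Hurwitz of degree $r$, then $W\ge0$ and $\dot W\le K\|f(D)x\|^2-\|g(D)x\|^2$ for some $K>0$.

(c) If $\sum_k\operatorname{Re}[\overline{f_k(\mathrm i\omega)}g_k(\mathrm i\omega)]\ge0$ for all real $\omega$, then $\dot W\le\sum_k\langle f_k(D)x,g_k(D)x\rangle$. No sign is asserted for $W$.

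Part (a) is the positive real lemma [13, Lemma 6.2], and (b) follows from the Lyapunov equation. For (c), write the sum as $|h(\mathrm i\omega)|^2$ with a real polynomial $h$ and integrate by parts [14].

**Lemma 2 (circle criterion).** For admissible $p$,
$$\beta_u(p)=\sup\Big\{-\operatorname{Re}\frac1{q(s)}:\ \operatorname{Re}s>0,\ q(s)\ne0\Big\}\ \ge\ \frac{k_2}{k_1^2}. \tag{4}$$
If $q(s)/s$ is Hurwitz, the supremum is finite and may be taken over $s=\mathrm i\omega$ with $\omega\ne0$.

**Proof:** Denote the supremum by $\rho$. Expanding $-1/q=-1/(k_1s)+k_2/k_1^2+O(s)$ near the imaginary axis gives $\rho\ge k_2/k_1^2$.

Suppose $\operatorname{Re}s>0$ and $-\operatorname{Re}(1/q(s))=\beta>0$. The map $F(y)=-q(s)y$ on $\mathbb C$ is the pseudo-gradient of a quadratic game with two scalar players, and it satisfies Assumption 2. Since $x=e^{st}$ solves (3), we get $\beta_u\ge\rho$.

Now let $\beta>\rho$. Then $q$ has no zero in $\operatorname{Re}s>0$. Apply Lemma 1(a) to $\tilde x=x-y^*$ with $f=q$ and $g=1+\rho q$. Without constraints, this gives
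$$\dot W\le-\langle\tilde x,F(x)\rangle+\rho\|F(x)\|^2\le-(1-\rho/\beta)\kappa\|\tilde x\|^2.$$
Hence $p(D)\tilde x=\tilde x-F(x)$ is square integrable, and $\tilde x\to0$.

The last claim follows from the maximum principle for the stable function $1/q-1/(k_1s)$. ∎

## III. GNE seeking for double-integrator agents

We first reduce distributed convergence, at any order, to an inequality for a single agent. We then verify that inequality for $r=2$.

Fix a nonempty closed convex set $\Omega$ and a point $x^*$. Along a curve $x$, put
$$y=P_\Omega(x),\qquad e=x-y,\qquad v=q(D)x.$$
Let $y^*,e^*$ be the values of $y,e$ at $x^*$, and let tildes denote deviations from the starred values. Define
$$\begin{aligned}
B_y&=\tfrac12\|x-y^*\|^2-\tfrac12\|e\|^2=\tfrac12\|\tilde y\|^2+\langle e,\tilde y\rangle,\\
B_e&=\tfrac12\|\tilde x\|^2-B_y=\tfrac12\|\tilde e\|^2-\langle e^*,\tilde y\rangle.
\end{aligned}$$
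The vectors $e$ and $e^*$ are outer normals to $\Omega$ at $y$ and $y^*$. The map $x\mapsto e$ is firmly nonexpansive and is the gradient of $\frac12\|e\|^2$. Therefore
$$\begin{gathered}
B_y\ge\tfrac12\|\tilde y\|^2,\quad B_e\ge0,\quad \dot B_y=\langle\tilde y,\dot x\rangle,\quad \dot B_e=\langle\tilde e,\dot x\rangle,\\
\langle\tilde y,\tilde e\rangle\ge0,\qquad \langle\dot e,\dot x\rangle\ge\|\dot e\|^2.
\end{gathered} \tag{5}$$
These are the Popov, sector and slope relations of absolute stability theory.

**Definition 2.** A real polynomial $\xi$ with $\xi(0)=0$ and $\deg\xi\le r$ is a *lead of index $\nu>0$* for $p$ if the following holds for every $\Omega$ and $x^*$. There is a locally Lipschitz function $S\ge0$ of $(x,\dots,x^{(r-1)})$, vanishing at $(x^*,0,\dots,0)$, such that along all $C^r$ curves
$$\dot S\le\Sigma:=\langle\tilde y+\zeta,\ v+\tilde e\rangle-\frac{\|\zeta\|^2}{4\nu},\qquad \zeta=\xi(D)x. \tag{6}$$

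This property is invariant under a common time scaling of $p$ and $\xi$. The distributed rule is
$$\begin{aligned}
p_i(D)x_i&=y_i-\Phi_i(y_i,\eta_i)-A_i^T\mu_i,\qquad y_i=P_{\Omega_i}(x_i),\\
\dot\mu_i&=-\alpha\textstyle\sum_ja_{ij}(\mu_i-\mu_j)-z_i+A_i(y_i+\zeta_i)-d_i,\\
\dot z_i&=\alpha\textstyle\sum_ja_{ij}(\mu_i-\mu_j),\\
\varepsilon\dot w_i&=-\textstyle\sum_ja_{ij}(\eta_i-\eta_j),\qquad \eta_i=w_i+N\varphi_i(y_i),
\end{aligned} \tag{7}$$
with $\sum_iz_i(0)=0$ and $\sum_iw_i(0)=0$. Agent $i$ computes $\zeta_i=\xi_i(D)x_i$ from its own state and input. The vector field is globally Lipschitz.

**Remark 1.** Rule (7) differs from that of [1] in two places.

The first is $\zeta_i$, an analogue of the extrapolation in primal-dual splitting [15]. Without it, identical unconstrained scalar agents with $F(y)=\kappa y$ and $A_i=a$ have a mode with characteristic polynomial $sq(s)+\kappa s+a^2$. This mode is unstable for large $a$.

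The second is the estimator, which is a standard one [16]. The estimator in [1] has the factor $s^2+(1+\lambda)s+\lambda^2$ for each eigenvalue $\lambda$ of $L$. On the directed 4-cycle, $\lambda=1+\mathrm i$ gives the undamped root $s=-\mathrm i$.

**Lemma 3.** Let Assumptions 1–3 hold, and let each admissible $p_i$ have a lead $\xi_i$ of index $\nu_i<\beta$. There are $\alpha^*,\varepsilon^*>0$, independent of the sets $\Omega_i$ and of the initial state, with the following property. For $\alpha>\alpha^*$ and $0<\varepsilon<\varepsilon^*$, every solution of (7) converges to an equilibrium. Moreover, $y\to y^*$, $\eta_i\to\sigma(y^*)$, and all $\mu_i$ tend to a common multiplier satisfying (2).

Also, $\beta_c(p)\le\nu$ whenever $p$ has a lead of index $\nu$.

**Proof:** Let $x^*=y^*-F(y^*)-A^T\mu^*$ and $\nu=\max_i\nu_i$. Put
$$\tilde\mu_i=\mu_i-\mu^*,\quad \tilde z_i=z_i-(A_iy_i^*-d_i),\quad \tilde\eta_i=\eta_i-\sigma(y),\quad \tilde F=F(y)-F(y^*).$$
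Let $\bar\mu$ be the average of the $\mu_i$, and define
$$\mu_i^\perp=\mu_i-\bar\mu,\quad \chi=\mu^\perp+\tilde z,\quad f=\mathbf A(\tilde y+\zeta),\quad R^2=\|\tilde y\|^2+\|\zeta\|^2.$$
Weight balance conserves $\sum_iz_i$ and $\sum_iw_i$. Hence the blocks of each of $\tilde z$, $\chi$ and $\tilde\eta$ sum to zero.

*1) Strategies.* By (7), $v+\tilde e=-\tilde F-\Delta-\mathbf A^T\tilde\mu$, where $\Delta=\Phi(y,\eta)-F(y)$ satisfies $\|\Delta\|\le\theta\|\tilde\eta\|$. Choose $\beta'\in(\nu,\beta)$. Then
$$\langle\tilde y,\tilde F\rangle\ge\beta'\|\tilde F\|^2+(1-\beta'/\beta)\kappa\|\tilde y\|^2,\qquad -\langle\zeta,\tilde F\rangle\le\beta'\|\tilde F\|^2+\frac{\|\zeta\|^2}{4\beta'}.$$
Let $\gamma=\min\{(1-\beta'/\beta)\kappa,\ \frac1{4\nu}-\frac1{4\beta'}\}>0$. Summing (6) over the agents and applying Young's inequality to the term in $\Delta$ gives, for $S=\sum_iS_i$,
$$\dot S\le-\tfrac{3\gamma}4R^2+\tfrac{2\theta^2}\gamma\|\tilde\eta\|^2-\langle f,\tilde\mu\rangle. \tag{8}$$

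*2) Multipliers.* From (7),
$$\begin{aligned}
\tfrac12D\|\tilde\mu\|^2&\le-(\alpha\lambda_2-1)\|\mu^\perp\|^2-\langle\mu^\perp,\chi\rangle+\langle f,\tilde\mu\rangle,\\
\tfrac12D\|\chi\|^2&=\langle\chi,-\chi+\mu^\perp+f\rangle.
\end{aligned}$$
Take $\delta=\gamma/(\gamma+8\|\mathbf A\|^2)$, so that $\delta\le1$ and $\delta\|f\|^2\le\gamma R^2/4$. Young's inequality yields
$$\tfrac12D\big(\|\tilde\mu\|^2+\delta\|\chi\|^2\big)\le\langle f,\tilde\mu\rangle+\tfrac\gamma4R^2-\tfrac\delta2\|\chi\|^2-(\alpha\lambda_2-1-\delta^{-1})\|\mu^\perp\|^2. \tag{9}$$

*3) Internal states and estimator.* Let $\bar x=y^*-F(y^*)-A^T\bar\mu$ and $Z_i=(x_i-\bar x_i,\dot x_i,\dots,x_i^{(r_i-1)})$. Since $p_i(0)=1$, the vector $Z$ obeys a linear system whose diagonal blocks are the Hurwitz companion matrices of the $p_i$. Its inputs are
$$\tilde y-\tilde F-\Delta-\mathbf A^T\mu^\perp\qquad\text{and}\qquad \dot{\bar x}=-N^{-1}A^TA(\tilde y+\zeta).$$
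So there are a positive definite quadratic form $U(Z)$ and a constant $K$, independent of $\alpha$, $\varepsilon$ and $\Omega$, with
$$\dot U\le-\|Z\|^2+K\big(R^2+\|\mu^\perp\|^2+\|\tilde\eta\|^2\big). \tag{10}$$
Because $\|\dot y\|\le\|\dot x\|\le\|Z\|$, we also have
$$\tfrac12D\|\tilde\eta\|^2\le-\tfrac{\lambda_2}\varepsilon\|\tilde\eta\|^2+N\theta\|\tilde\eta\|\,\|Z\|. \tag{11}$$

*4) Convergence.* Let $V=S+\frac12(\|\tilde\mu\|^2+\delta\|\chi\|^2+\|\tilde\eta\|^2)+\frac\gamma{4K}U$. By (8)–(11),
$$\begin{aligned}
\dot V\le{}&-\tfrac\gamma4R^2-\tfrac\gamma{8K}\|Z\|^2-\tfrac\delta2\|\chi\|^2-\big(\alpha\lambda_2-1-\delta^{-1}-\tfrac\gamma4\big)\|\mu^\perp\|^2\\
&-\big(\tfrac{\lambda_2}\varepsilon-\tfrac{2\theta^2(1+KN^2)}\gamma-\tfrac\gamma4\big)\|\tilde\eta\|^2.
\end{aligned}$$
Define $\alpha^*$ and $\varepsilon^*$ as the values at which the last two brackets vanish. For $\alpha>\alpha^*$ and $\varepsilon<\varepsilon^*$, the state is bounded. Barbalat's lemma then gives $\tilde y,Z,\chi,\mu^\perp,\tilde\eta\to0$.

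Let $\mu^\circ$ be a cluster point of $\bar\mu$. Along a subsequence, $x\to y^*-F(y^*)-A^T\mu^\circ$, so $(y^*,\mu^\circ)$ satisfies (2). Rebuild $V$ with $\mu^\circ$ in place of $\mu^*$. The new function is nonincreasing and tends to zero along that subsequence. Hence it tends to zero, and the whole state converges.

For (3), the same argument applies with $V=S+\frac\gamma{4K}U$ and with the multipliers and estimator omitted. ∎

**Theorem 1.** Let $p=1+k_1s+k_2s^2$ with $k_1,k_2>0$. Then $\xi=2k_2s/k_1$ is a lead of index $k_2/k_1^2$, and
$$\beta_c(p)=\beta_u(p)=k_2/k_1^2.$$

**Proof:** Normalize $k_1=1$ and write $\nu=k_2$. Then $v=\dot x+\nu\ddot x$ and $\zeta=2\nu\dot x$. Take
$$S=B_y+\nu\langle\tilde y,\dot x\rangle+\nu^2\|\dot x\|^2+2\nu B_e.$$
By (5), $S\ge0$ and
$$\Sigma-\dot S=\langle\tilde y,\tilde e\rangle+\nu\langle\dot e,\dot x\rangle\ge0.$$
Lemmas 2 and 3 give $\nu\le\beta_u\le\beta_c\le\nu$. ∎

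**Remark 2.** For the double integrators of [1], where $p_i=1+k_is+s^2$, the damping condition for (7) is $\beta k_i^2>1$, with $\zeta_i=2\dot x_i/k_i$. It involves neither the constraints nor the other agents' gains.

## IV. GNE seeking for multi-integrator agents

The case of real poles rests on the following polynomial inequality.

**Lemma 4.** Let $p=\prod_{j=1}^r(1+\tau_js)$ with $r\ge2$, $\tau_j>0$ and $\sum_j\tau_j=1$. Put $\nu=\sum_{j<k}\tau_j\tau_k$ and $b=\sum_j\tau_j^2=1-2\nu$, and write $q=s+s^2T(s)$. At every $s=\mathrm i\omega$,
$$\operatorname{Re}q+\nu|q|^2\ge\frac b{2\nu}\,\omega^2|T-\nu|^2. \tag{12}$$

**Proof:** Order $\tau_1\ge\dots\ge\tau_r$ and let $\pi_j=\prod_{k>j}(1+\tau_ks)$. Then $|\pi_1|\ge\dots\ge|\pi_r|=1$. Telescoping gives
$$q=s\sum_j\tau_j\pi_j,\qquad |p|^2-1=\omega^2\sum_j\tau_j^2|\pi_j|^2.$$
Chebyshev's sum inequality with weights $\tau_j$ gives $\sum_j\tau_j^2|\pi_j|^2\ge b\sum_j\tau_j|\pi_j|^2$. Hence
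$$2(\operatorname{Re}q+\nu|q|^2)=|p|^2-1-b|q|^2\ge b\,\omega^2\Gamma, \tag{13}$$
where
$$\Gamma=\sum_j\tau_j|\pi_j|^2-\Big|\sum_j\tau_j\pi_j\Big|^2=\sum_{j<k}\tau_j\tau_k|\pi_j-\pi_k|^2.$$

Next expand $p$, and group the terms of degree at least two by their smallest and largest indices. This gives
$$T=\sum_{j<k}\tau_j\tau_k\prod_{j<l<k}(1+\tau_ls),\qquad T-\nu=\sum_{j<k}\tau_j\tau_k\frac{\pi_j-\pi_{k-1}}{\pi_{k-1}}.$$
Use the Cauchy–Schwarz inequality, $|\pi_{k-1}|\ge1$ and $\tau_k\le\tau_{k-1}$ to obtain
$$|T-\nu|^2\le\nu\sum_{j<k}\tau_j\tau_{k-1}|\pi_j-\pi_{k-1}|^2\le\nu\Gamma.$$
Together with (13), this proves (12). ∎

**Theorem 2.** Let $p$ be admissible, of any order, with only real zeros. Put $\nu=k_2/k_1^2$. Then $\xi=2\nu q$ is a lead of index $\nu$, and
$$\beta_c(p)=\beta_u(p)=k_2/k_1^2.$$

**Proof:** Normalize $k_1=1$ and use the notation of Lemma 4. With $\zeta=2\nu v$,
$$\Sigma=\langle\tilde y,\tilde e\rangle+\langle\tilde x,v\rangle+\nu\|v\|^2-b\langle\tilde e,v\rangle.$$
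Let $g=T(D)\dot x$. This is a function of the state, and $v=\dot x+\dot g$. By (5),
$$-\langle\tilde e,v\rangle=-D\big(B_e+\langle\tilde e,g\rangle\big)+\langle\dot e,g\rangle,$$
$$\langle\dot e,g\rangle\ge\nu\|\dot e\|^2+\langle\dot e,g-\nu\dot x\rangle\ge-\frac{\|g-\nu\dot x\|^2}{4\nu}.$$
By (12) and Lemma 1(c), applied to $\tilde x$, some quadratic form $W$ satisfies
$$\dot W\le\langle\tilde x,v\rangle+\nu\|v\|^2-\frac b{4\nu}\|g-\nu\dot x\|^2.$$
Therefore $S=W-b(B_e+\langle\tilde e,g\rangle)$ satisfies $\dot S\le\Sigma$ and vanishes at $(x^*,0,\dots,0)$.

It remains to show $S\ge0$. From any state, follow the curve with $p(D)\tilde x=0$. Along it $v+\tilde e=-\tilde y$. Since $\nu<1/2$,
$$\dot S\le-\|\tilde y\|^2-\langle\zeta,\tilde y\rangle-\frac{\|\zeta\|^2}{4\nu}\le(\nu-1)\|\tilde y\|^2\le0.$$
As $p$ is Hurwitz, $S\to0$ along this curve. Its initial value is therefore nonnegative. Lemmas 2 and 3 complete the proof. ∎

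**Remark 3.** For $p=(1+s)^r$, the threshold is $(r-1)/(2r)$. Every threshold in Theorem 2 is below $1/2$. Thus $\beta\ge1/2$ suffices for any mixture of agents with real poles, whatever their orders and time constants.

For complex poles we have two upper bounds.

**Theorem 3.** Let $p$ be admissible.

1) If $\rho=\beta_u(p)<1$, then $q$ is a lead of index $\frac1{4(1-\rho)}$. Hence $\beta_c(p)\le\frac1{4(1-\rho)}$.

2) If $r=3$, then $q+k_2s/k_1$ is a lead of some finite index. Hence $\beta_c(p)<\infty$.

**Proof:** 1) By (4) and Lemma 1(a), some $W\ge0$ satisfies $\dot W\le\langle\tilde x,v\rangle+\rho\|v\|^2$. Then
$$\langle\tilde y+v,v+\tilde e\rangle=\langle\tilde y,\tilde e\rangle+\langle\tilde x,v\rangle+\|v\|^2\ge\dot W+(1-\rho)\|v\|^2.$$

2) Normalize $k_1=1$. The Hurwitz condition says that $\delta=1-k_3/k_2>0$. On the imaginary axis,
$$\operatorname{Re}[(1+k_2s)\bar q]=-k_2k_3\omega^4\ge-\frac{k_3}{k_2}|q|^2.$$
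The function $(1+k_2s)/q-1/s$ is stable. By the maximum principle, $(1+k_2s)/q+k_3/k_2$ has nonnegative real part on $\operatorname{Re}s>0$. Lemma 1(a) gives $W\ge0$ with
$$\dot W\le\langle\tilde x+k_2\dot x,v\rangle+(1-\delta)\|v\|^2.$$
For $\zeta=v+k_2\dot x$, it follows that
$$\begin{aligned}
\langle\tilde y+\zeta,v+\tilde e\rangle&=\langle\tilde y,\tilde e\rangle+\langle\tilde x+k_2\dot x,v\rangle+\|v\|^2+k_2\dot B_e\\
&\ge\dot W+k_2\dot B_e+\delta\|v\|^2.
\end{aligned}$$
Since $q/s$ is Hurwitz, Lemma 1(b) applied to $\dot x$ gives $W_1\ge0$ with $\dot W_1\le K\|v\|^2-\|\zeta\|^2$. So $S=W+k_2B_e+\delta W_1/K$ satisfies (6) with $\nu=K/(4\delta)$. ∎

**Remark 4.** For rule (3) and $\beta>1/2$, the bound in part 1) also follows from the circle criterion and the constant of [10]. Theorems 1 and 2 improve on it by an unbounded factor as $\beta_u\to0$, and Theorem 1 also covers $\beta_u\ge1$. Theorem 6 shows that no better bound in terms of $\beta_u$ alone exists.

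## V. Examples

This section gives exact periodic solutions of (3) in games with one or two players and compact strategy sets. Such games are aggregative with $\sigma(y)=\sum_iy_i$.

The use of several harmonics follows work on phase limitations and periodic solutions of Lur'e systems [17]–[19]. Costs built from the distance to the convex hull of a cycle appear in [20]. The change between orders three and four parallels the Kalman problem [21]. The additional requirements here are that the linear part is $1/p$ and that the constraint enters as a projection.

**Lemma 5.** Let $\mathcal J$ be a finite nonempty set of positive integers. For $j\in\mathcal J$, let $a_j\ne0$ be real and $c_j$ complex. Put
$$y(t)=(a_je^{\mathrm ijt})_{j\in\mathcal J},\qquad x(t)=((1+c_j)y_j(t))_{j\in\mathcal J},$$
and let $\Omega$ be the convex hull of the curve $y$. Suppose that
$$\Psi(t):=\sum_ja_j^2\big[\operatorname{Re}c_j\,(1-\cos jt)-\operatorname{Im}c_j\,\sin jt\big]\ge0\quad\text{for all }t. \tag{14}$$
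Then $P_\Omega(x(t))=y(t)$. If also $F(y(t))=(\ell_jy_j(t))_j$ and
$$p(\mathrm ij)(1+c_j)=1-\ell_j\qquad(j\in\mathcal J), \tag{15}$$
then $x$ solves (3), and $y$ does not converge.

**Proof:** We have $\langle x(t)-y(t),\,y(t)-y(t+t')\rangle=\Psi(t')\ge0$ for all $t'$. So $x(t)-y(t)$ is an outer normal to $\Omega$ at $y(t)$. Equation (15) is then the $j$th component of (3). ∎

### A. Third-order agents

**Theorem 4.** Let $p_\epsilon=1+(1-\epsilon)s+(1+60\epsilon)s^2+s^3$. This polynomial is admissible for small $\epsilon>0$. As $\epsilon\downarrow0$,
$$\beta_u(p_\epsilon)\to4/3,\qquad \beta_c(p_\epsilon)\to\infty.$$

**Proof:** Admissibility follows from $(1-\epsilon)(1+60\epsilon)>1$. By Lemma 2,
$$\beta_u(p_\epsilon)=\sup_{z\ge0}\frac{k_2}{k_2^2z+(k_1-z)^2}\to\frac43.$$
Fix $\beta\ge3$. We show that $\beta_c(p_\epsilon)\ge\beta$ for all small $\epsilon$.

*1) The strategy set.* Take $\mathcal J=\{1,2,3\}$, $\ell_1=2$ and $\ell_2=\ell_3=3/(4\beta)$. Define $c_j$ by (15). Since $p_\epsilon(\mathrm i)=-\epsilon(60+\mathrm i)$,
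$$c_1=\frac{60-\mathrm i}{3601\epsilon}-1,\quad c_2\to-1-(1-\ell_2)\frac{1-2\mathrm i}{15},\quad c_3\to-1-(1-\ell_2)\frac{1-3\mathrm i}{80}.$$
For small $\epsilon$, these limits give
$$b:=2\operatorname{Im}c_2+3\operatorname{Im}c_3>\tfrac14,\qquad 4|\operatorname{Re}c_2|+9|\operatorname{Re}c_3|+2|\operatorname{Im}c_2|+8|\operatorname{Im}c_3|<14.$$
Set $a_2=a_3=1$ and $a_1^2=3601\epsilon b$, so that $a_1\to0$. Then
$$\Psi=(60b-a_1^2)(1-\cos t)+\sum_{j=2,3}\big[\operatorname{Re}c_j(1-\cos jt)-\operatorname{Im}c_j(\sin jt-j\sin t)\big].$$
We have $1-\cos jt\le j^2(1-\cos t)$, and
$$|\sin2t-2\sin t|\le2(1-\cos t),\qquad |\sin3t-3\sin t|\le8(1-\cos t).$$
Hence $\Psi\ge(1-a_1^2)(1-\cos t)\ge0$.

*2) The cost.* Let $\gamma_1=2-4\beta$ and $\gamma_2=\gamma_3=1/2$. Let $M$ be the convex hull of the curve $(\gamma_jy_j(t))_j$. For a single player, take
$$J(y)=\frac{\|y\|^2+\operatorname{dist}(y,M)^2}{4\beta},\qquad F(y)=\frac{2y-P_M(y)}{2\beta}.$$
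The map $\beta F$ is the average of the firmly nonexpansive maps $I$ and $I-P_M$. Thus Assumption 2 holds, with $\kappa=1/(2\beta)$.

The inequality $|1-e^{\mathrm it}|\le|1-e^{2\mathrm it}|+|1-e^{3\mathrm it}|$ gives $1-\cos t\le2(2-\cos2t-\cos3t)$. For small $\epsilon$, therefore,
$$\sum_ja_j^2\gamma_j(1-\gamma_j)(1-\cos jt)\ge\big(\tfrac18-16\beta^2a_1^2\big)(1-\cos t)\ge0.$$
Apply the first part of Lemma 5 with amplitudes $\gamma_ja_j$ and coefficients $1/\gamma_j-1$. It gives $P_M(y(t))=(\gamma_jy_j(t))_j$, so $F(y(t))=(\ell_jy_j(t))_j$. With step 1), Lemma 5 now yields a periodic solution. ∎

### B. Agents of order at least four

**Theorem 5.** For every $r\ge4$, there are an admissible $p$ of degree $r$ with $\beta_u(p)<\infty$ and a compact convex set $\Omega\subset\mathbb R^4$ with the following property. For every $\ell\in(0,1/4]$, rule (3) with the cost $\ell\|y\|^2/2$ has a nonconstant periodic output. In particular, $\beta_c(p)=\infty$.

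**Proof:** Let
$$p_0=1+\tfrac3{20}s+s^2+\tfrac1{20}s^3+\tfrac15s^4,\qquad p=p_0(s)(1+\delta s)^{r-4},$$
with small $\delta>0$. The Routh test shows that $p_0$ and $(p_0-1)/s$ are Hurwitz.

A zero of $p-1$ in $\operatorname{Re}s\ge0$ lies in the compact set $\{\operatorname{Re}s\ge0,\ |p_0|\le1\}$. On this set, $(p-1)/s$ converges uniformly to the nonvanishing function $(p_0-1)/s$ as $\delta\to0$. Hence $(p-1)/s$ is Hurwitz for small $\delta$, and $\beta_u(p)<\infty$.

Let $G_j=1/p(\mathrm ij)$ for $j=1,2$. At $\delta=0$, we have $G_1=4-2\mathrm i$ and $G_2=4+2\mathrm i$. Put
$$c_j=(1-\ell)G_j-1,\qquad a_1=1,\qquad a_2^2=-\frac{\operatorname{Im}G_1}{2\operatorname{Im}G_2}.$$
Then (15) holds with $\ell_j=\ell$, and $\Omega$ does not depend on $\ell$. For small $\delta$ and all $\ell\in(0,1/4]$, we have $\operatorname{Re}c_1\ge|\operatorname{Im}c_1|$ and $\operatorname{Re}c_2\ge0$. Thus
$$\Psi=(\operatorname{Re}c_1-\operatorname{Im}c_1\sin t)(1-\cos t)+a_2^2\operatorname{Re}c_2\,(1-\cos2t)\ge0.$$
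Lemma 5 applies, and $F(y)=\ell y$ satisfies Assumption 2 with $\beta=1/\ell$. ∎

For $r=4$, the oscillation is $y(t)=(e^{\mathrm it},e^{2\mathrm it}/\sqrt2)$. It persists, with the same amplitude, however small the gradient gain is.

### C. The worst case over all orders

We need polynomials with nearly prescribed values at finitely many frequencies.

**Lemma 6.** Let $\mathcal J$ be a finite nonempty set of positive integers, and let $h_j\in\mathbb C$ satisfy $|h_j|>1$ for $j\in\mathcal J$. There is a real polynomial $h$ of degree at least two such that $h(0)=1$, $|h(s)|\ge1$ on $\operatorname{Re}s\ge0$, and each $h(\mathrm ij)$ is as close to $h_j$ as desired.

**Proof:** For real $\vartheta_j$ and small $\epsilon>0$, let
$$f(s)=s\prod_{j\in\mathcal J}(s^2+j^2)\,(s^2+\epsilon s+j^2+\epsilon\vartheta_j)^2.$$
Its zeros in $\operatorname{Re}s\ge0$ are the simple zeros $0$ and $\pm\mathrm ij$, which we call nodes. Also $f'(0)>0$.

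As $\epsilon\to0$, the number $\epsilon^{-2}f'(\mathrm ij)$ tends to $(\vartheta_j+\mathrm ij)^2$ times a nonzero real constant that does not depend on the $\vartheta$'s. This square can have any argument in $(0,2\pi)$. So, after an arbitrarily small rotation of each $h_j$, we can arrange that $\bar h_jf'(\mathrm ij)>0$.

Let $g$ be the real polynomial of degree at most $2|\mathcal J|$ with $g(0)=1$ and $g(\mathrm ij)=h_j$. Put $h=g+\Lambda f$ with $\Lambda>0$.

Write $s=s_0+z$, where $s_0$ is a node and $\operatorname{Re}z\ge0$. There are constants $a,C>0$ such that, for small $|z|$,
$$\operatorname{Re}(\bar gf)\ge a\operatorname{Re}z-C|z|^2,\qquad |f|^2\ge a|z|^2,\qquad |g|^2\ge1-C\operatorname{Re}z-C|z|^2.$$
The last bound holds at $\pm\mathrm ij$ because $|h_j|>1$, and at $0$ because $g'(0)$ is real. In these fixed neighborhoods,
$$|h|^2\ge1+(2a\Lambda-C)\operatorname{Re}z+(a\Lambda^2-2C\Lambda-C)|z|^2\ge1$$
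for large $\Lambda$. On the rest of the closed right half-plane, $(1+|g|)/|f|$ is bounded, since $\deg f>\deg g$. So $|h|\ge1$ there as well for large $\Lambda$. ∎

**Theorem 6.** For every $\rho\in(0,1)$,
$$\sup\{\beta_c(p):\ p\text{ admissible},\ \beta_u(p)\le\rho\}=\frac1{4(1-\rho)}.$$
The lower bound needs only two-player quadratic games.

**Proof:** Theorem 3 gives the upper bound. For the lower bound, fix $0<\beta<\frac1{4(1-\rho)}$, so that $1-\frac1{4\beta}<\rho$.

*1) Complex gains.* Take $\ell=(\beta-\mathrm i/\epsilon)^{-1}$ and $c=\mathrm i(2\beta-1)\epsilon$, and put
$$q_0=\frac{1-\ell}{1+c}-1.$$
Since $c+\ell=2\mathrm i\beta\epsilon\,(1-\mathrm i\epsilon/2+O(\epsilon^2))$,
$$-\operatorname{Re}\frac1{q_0}=\operatorname{Re}\frac{1+c}{c+\ell}\to1-\frac1{4\beta}\qquad(\epsilon\to0).$$
Fix a small $\epsilon$. Then perturb $\ell$ and $c$ so that
$$\operatorname{Re}(1/\ell)>\beta,\qquad \operatorname{Re}c>0,\qquad -\operatorname{Re}(1/q_0)<\rho.$$
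The last inequality is equivalent to $|1+2\rho q_0|>1$.

*2) The strategy set.* For every power of two $K$, the Rudin–Shapiro construction [22] gives signs $\epsilon_1,\dots,\epsilon_K$ such that $|\sum_k\epsilon_kz^k|\le\sqrt{2K}$ on $|z|=1$. Choose $K$ so large that $K\operatorname{Re}c\ge\sqrt{2K}\,|\operatorname{Im}c|$.

On $\mathcal J=\{2,\dots,3K+1\}$, define $b_{3k}=\epsilon_k$ and $b_{3k\pm1}=-\epsilon_k/2$. Then
$$\Big|\sum_jb_j\sin jt\Big|=(1-\cos t)\Big|\sum_k\epsilon_k\sin3kt\Big|\le\sqrt{2K}\,(1-\cos t),$$
$$\sum_j|b_j|(1-\cos jt)=\sum_k\big[2-(1+\cos t)\cos3kt\big]\ge K(1-\cos t).$$
Take $a_j^2=|b_j|$. Let $c_j=c$ when $b_j>0$, and $c_j=\bar c$ otherwise. The two estimates give (14). Let $\Omega_1$, $x(t)$ and $y(t)$ be the set and the curves of Lemma 5.

*3) The polynomial.* Apply Lemma 6 with $h_j=1+2\rho q_0$ when $b_j>0$, and with the conjugate value otherwise. Put
$$p=1+\frac{h-1}{2\rho}.$$
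A zero of $p$ requires $h=1-2\rho\in(-1,1)$, so $p$ is admissible. Since $|1+2\rho q|\ge1$ on the right half-plane, (4) gives $\beta_u(p)\le\rho$.

Define $\ell_j$ by (15). Each $\ell_j$ is as close as desired to $\ell$ or $\bar\ell$, so we may assume $\operatorname{Re}(1/\ell_j)>\beta$.

*4) The game.* Let $\Omega_2=\mathrm i\Omega_1$, and take the costs
$$\begin{aligned}
J_1&=\sum_j\big[\tfrac12\operatorname{Re}\ell_j\,|y_{1j}|^2+\operatorname{Im}\ell_j\,\langle y_{1j},y_{2j}\rangle\big],\\
J_2&=\sum_j\big[\tfrac12\operatorname{Re}\ell_j\,|y_{2j}|^2-\operatorname{Im}\ell_j\,\langle y_{1j},y_{2j}\rangle\big].
\end{aligned}$$
The pseudo-gradient is linear. With $m_j=|y_{1j}|^2+|y_{2j}|^2$,
$$\langle F(y_1,y_2),(y_1,y_2)\rangle=\sum_jm_j\operatorname{Re}\ell_j,\qquad \|F(y_1,y_2)\|^2=\sum_jm_j|\ell_j|^2.$$
Hence Assumption 2 holds with the constant $\beta$.

On the subspace $y_2=\mathrm iy_1$, the map $F$ multiplies the $j$th coordinate of each player by $\ell_j$. By Lemma 5 and (15), the curve $(x(t),\mathrm ix(t))$ solves (3) with the periodic output $(y(t),\mathrm iy(t))$. Therefore $\beta_c(p)\ge\beta$. ∎

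## VI. Conclusions

The cost of projected output feedback depends on the order of the agents and on their poles. For double integrators and for agents with real poles, the threshold is $k_2/k_1^2$ with or without local constraints. The same condition suffices for distributed GNE seeking once a lead term enters the multiplier update. With complex poles, constraints can create oscillations from order three on. From order four on, these can survive every reduction of the gradient gain.

We have not treated convergence rates or the borderline case $\beta=\beta_c$. A full description of the polynomials with $\beta_c=\beta_u$ remains open, as does the threshold when the strategy sets are restricted to boxes.
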